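\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zh}{\hat z}

\title{\Large No-Slip Guarantees for Compliant Surface Contacts:\\
Sharp Safety Margins for the Contact Wrench Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Humanoid controllers keep the wrench at each foot inside the Contact Wrench Cone (CWC). This condition is only necessary. It says that some pressure field could carry the load, whereas the actual pressure is set by the sole. We find margins that make the condition sufficient for a flat convex sole on flat ground, when the sole is rigid in shear and its pressure is an increasing function of the local indentation. For every such sole, it is enough to scale the support area by $1/7$ in length, or by $1/5$ if it is centrally symmetric. For log-concave pressure laws, which include all power laws, we determine the exact worst-case trade-off between geometric margin and friction margin. For these laws, halving both the lengths and the friction coefficient suffices for every centrally symmetric sole. Dividing the friction coefficient alone by $7.159\ldots$ suffices for every convex sole, and this number is optimal. For rectangles with friction pyramids, the best scale factor valid for all aspect ratios is $1/3$ for arbitrary laws and $8/17$ for convex laws. Sufficiency holds in a dynamic sense. If the contacts are kinematically independent, the feedback is smooth, the pressure law is regular and the friction margin is strict, then a robot with stiff enough soles that starts on its planned motion follows it with exactly zero slip.
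\end{abstract}

\section{Introduction}

A motion planned for a legged robot is useful only if the supporting feet stay where they are. The standard test is that the wrench at each foot lie in the Contact Wrench Cone (CWC), the set of wrenches obtained by adding admissible forces over the support area. Caron, Pham and Nakamura \cite{cpn} computed this cone in closed form for a rectangle with friction pyramids, including the bounds on the yaw torque. Linear inequalities of this kind are now routine constraints in whole-body control, see for instance \cite{rouxel}.

As stated in \cite{cpn}, the CWC expresses \emph{weak} stability in the sense of Pang and Trinkle \cite{pang}: sticking is one solution of the equations of motion. What a designer needs is \emph{strong} stability, in which every solution sticks. For surface contacts the difference is large. The yaw bound of the CWC is reached by putting all the pressure at the corners of the foot, but the ankle controls only the resultant of the pressure. When the Zero-Moment Point (ZMP) is at the center of a homogeneous rectangular sole, the pressure is uniform and the foot turns at \emph{half} of the yaw torque that the CWC allows (Section~\ref{sec:surface}). Controllers are therefore run with margins chosen by hand.

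Earlier work approaches this gap from several sides. The stability theorem of \cite{hirukawa} assumes sufficient friction. The condition of \cite{li} is sufficient for membership in the CWC, and hence for weak stability. The wrenches that a \emph{given} pressure can resist are described by its limit surface \cite{goyal,howe}, and simulators couple the pressure to the load through an affine or elastic-foundation model \cite{bouchard,elandt}. Worst cases over unknown normal forces are studied in \cite{peshkin,chernousko}. For point contacts, compliance has been used to select among rigid-body solutions \cite{song} and to detect equilibria that a passive system cannot reach \cite{haas}. To our knowledge, no margin has been proved to turn the CWC into a guarantee.

In this paper we prove that such margins exist, independently of the shape of the convex sole, of its pressure law and of the load. We compute the optimal ones in three settings: arbitrary convex soles with log-concave laws, and rectangles with friction pyramids under arbitrary or convex laws. The guarantee has the same form as the original condition. For example, the inequalities of \cite{cpn} with the side lengths and the friction coefficient halved are sufficient under exact Coulomb friction, whatever the pressure law. All results concern flat soles on flat ground in the normal compliance model \cite{oden}, where the pressure depends on the local indentation and shear deformation is neglected.

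Section~\ref{sec:background} fixes notation. Section~\ref{sec:surface} identifies the condition that decides whether a robot with stiff soles slips. Section~\ref{sec:margins} gives the margins under which the CWC implies this condition, and Section~\ref{sec:worst} shows which of them are optimal. We conclude in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Background}
\label{sec:background}

\subsection{Contact Wrench Cone}

The support area is a compact convex set $S\subset\R^2$ with nonempty interior. For $z=(x,y)$ we write $\zh=(1,x,y)$. Friction is described by a coefficient $\mu>0$ and a compact convex set $K=-K$ with nonempty interior: a pressure $p$ allows the tangential stresses $\sigma\in\mu pK$. The unit disc gives Coulomb friction, and the square $[-1,1]^2$ gives the friction pyramid of \cite{cpn}. We put $h_K(w)=\max_{u\in K}u\cdot w$.

We split a wrench into a normal and a tangential part, $W=(N,T)$, where
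\[
N=(f^z,-\tau^y,\tau^x)=\int_S p\,\zh,\qquad
T=(f^x,f^y,\tau^z)=\int_S(\sigma^x,\ \sigma^y,\ x\sigma^y-y\sigma^x).
\]
Thus $N=f^z\,(1,m)$, where $m$ is the ZMP. The cone $\calC(S,\mu K)$ consists of the wrenches of finitely many point forces, applied at points $z_i\in S$, with normal components $\nu_i>0$ and tangential components in $\mu\nu_iK$. For $S=[-X,X]\times[-Y,Y]$ and the pyramid, it is given by $f^z>0$ and the following inequalities \cite{cpn}:
\begin{equation}
\label{eq:cpn}
\begin{gathered}
|f^x|,\,|f^y|\le\mu f^z,\qquad |\tau^x|\le Yf^z,\qquad |\tau^y|\le Xf^z,\\
\pm\tau^z+|Yf^x\pm\mu\tau^x|+|Xf^y\pm\mu\tau^y|\le\mu(X+Y)f^z .
\end{gathered}
\end{equation}

\subsection{Limit Sets}

Fix a continuous pressure $p\ge0$, not identically zero. Its \emph{limit set} $\calL(p)$ is the set of all $T$ produced by measurable fields $\sigma(z)\in\mu p(z)K$ \cite{goyal}. It is compact, convex and symmetric. A planar twist $v\in\R^3$ moves the point $z$ with velocity $v(z)=(v_1-v_3y,\ v_2+v_3x)$, and $T\cdot v=\int\sigma(z)\cdot v(z)$. Maximizing pointwise gives
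\begin{equation}
\label{eq:H}
T\in\calL(p)\iff T\cdot v\le H_p(v):=\mu\int_S p(z)\,h_K(v(z))\quad\text{for all }v .
\end{equation}
Since $H_p(v)>0$ for $v\neq0$, the origin is interior to $\calL(p)$.

Weak stability asks that \emph{some} pressure with resultant $N$, possibly made of point forces, can carry $T$. Asking this of \emph{every} pressure is too much. A pressure concentrated at the ZMP resists no moment about that point, so only the wrenches of single forces would remain. A useful guarantee must involve the way the sole distributes pressure.

\section{Compliant Surface Contact}
\label{sec:surface}

A flat rigid foot resting on a thin layer indents it by an affine function $\delta(z)=\zeta\cdot\zh$, with $\zeta\in\R^3$. The layer responds with the pressure $\varphi(\delta(z))$.

\begin{definition}[Pressure Law]
A pressure law is a continuous nondecreasing function $\varphi:\R\to[0,\infty)$, strictly increasing where it is positive, with $\varphi(-\infty)=0$ and $\varphi(+\infty)=+\infty$.
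\end{definition}

The power laws $\delta_+^\alpha$ are log-concave for all $\alpha>0$ and convex for $\alpha\ge1$. The linear law $\delta_+$ is the Winkler foundation. The foot may lift off over part of $S$. We denote the elastic energy by
\[
U(\zeta)=\int_S\Phi(\zeta\cdot\zh),\qquad \Phi(\delta)=\int_0^\delta\varphi .
\]

\begin{proposition}
\label{prop:pressure}
Let $N=f^z(1,m)$, with $f^z>0$ and $m$ interior to $S$. There is exactly one $\zeta$ such that the pressure $p_N(z):=\varphi(\zeta\cdot\zh)$ has resultant $N$.
\end{proposition}

\emph{Proof:} the equation is $\nabla U(\zeta)=N$. Let $\zeta\neq0$ and $r\to+\infty$. If $\zeta\cdot\zh>0$ somewhere on $S$, then $U(r\zeta)/r\to+\infty$. Otherwise $U(r\zeta)/r\to0$, and $N\cdot\zeta<0$ because $m$ is interior. So the convex function $U(\zeta)-N\cdot\zeta$ tends to $+\infty$ along every ray and has a minimum. Two solutions satisfy $\int(\varphi(\delta_1)-\varphi(\delta_2))(\delta_1-\delta_2)=0$. Hence $\varphi(\delta_1)=\varphi(\delta_2)$, and $\delta_1=\delta_2$ on an open set where the pressure is positive. $\Box$

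\begin{definition}[Firm Wrench]
A wrench $(N,T)$, with $N$ as in Proposition~\ref{prop:pressure}, is firm if $T\in\calL(p_N)$. It is strictly firm if $T$ is interior to $\calL(p_N)$.
\end{definition}

A wrench that is firm for the coefficient $\mu$ is strictly firm for every larger coefficient.

Consider for instance the rectangle with the pyramid, and let $m=0$ and $f^x=f^y=0$. For every law, $p_N$ is uniform. The yaw torque is then at most $H_{p_N}(0,0,1)=\mu(X+Y)f^z/2$, a value attained by $\sigma=\mu p_N(-\operatorname{sgn}y,\operatorname{sgn}x)$. This is half of the bound in \eqref{eq:cpn}.

We now show that firmness governs the dynamics. Consider a robot with several feet whose contacts are kinematically independent. This means that we can use coordinates $q=(\xi,\eta,r)$, where $\xi_j\cdot\zh$ is the indentation under foot $j$, $\eta_j\in\R^3$ is its planar displacement, and $r$ collects the remaining degrees of freedom. Each foot may have its own $S$, $K$, $\mu$ and $\varphi$. With a stiffness parameter $k$, the pressures are $p_j=\varphi_j(k\,\xi_j\cdot\zh)$. Stacking the wrenches of all feet, the model is
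\begin{gather}
M(q)\ddot q+h(t,q,\dot q)=\bigl(-N,\ Q(\eta)^\top T,\ 0\bigr),\label{eq:motion}\\
N_j=\nabla U_j(k\xi_j),\qquad T_j\in\calL(p_j),\qquad T_j\cdot v_j=-H_{p_j}(v_j).\label{eq:law}
\end{gather}
The inertia matrix $M$ is smooth and positive definite. The smooth term $h$ contains gravity, Coriolis forces and the actuator torques, including any feedback. Neither depends on $k$. The slip twists are $v=Q(\eta)\dot\eta$, where $Q$ is smooth and invertible and $Q(0)=I$. The last equation in \eqref{eq:law} says that friction dissipates as much as possible at every slipping point, which for the disc is Coulomb's law. As usual in this model, the small tilts of the feet do not enter the slip velocities. A \emph{solution} has absolutely continuous $\dot q$ and satisfies \eqref{eq:motion}--\eqref{eq:law} almost everywhere.

A \emph{plan} is a smooth motion $q^*(t)=(0,0,r^*(t))$, $0\le t\le t_f$, that satisfies \eqref{eq:motion} with wrenches $(N^*(t),T^*(t))$. We assume positive normal forces and interior ZMPs, and let $\zeta^*(t)$ be given by Proposition~\ref{prop:pressure}. The soles are \emph{regular} along the plan if each $U_j$ has a Lipschitz, positive definite Hessian near every $\zeta_j^*(t)$. This always holds for the power laws with $\alpha\ge1$, and for $C^2$ laws with $\varphi'>0$ where $\varphi>0$.\footnote{The Hessian is $\int_S\varphi'(\delta)\zh\zh^\top$. For $\alpha\ge1$, $\varphi'$ is monotone. If $\delta$ is not constant, a change of size $s$ in $\zeta$ therefore changes the Hessian by at most $C\int_S[\varphi'(\delta+Cs)-\varphi'(\delta-Cs)]=O(s)$. If $\delta$ is a positive constant, $\varphi$ is smooth near it.}

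\begin{theorem}
\label{thm:dyn}
Let the soles be regular along a plan. Start the robot with its static indentation, at $q(0)=(\zeta^*(0)/k,\,0,\,r^*(0))$ and $\dot q(0)=\dot q^*(0)$. For all sufficiently large $k$, the following holds.
\begin{enumerate}[(i)]
\item If all planned wrenches are strictly firm on $[0,t_f]$, there is exactly one solution $q$ on this interval, and it has no slip: $\eta\equiv0$. Moreover $|q-q^*|+|\dot q-\dot q^*|=O(1/k)$.
\item If some planned wrench is not firm at some time, no solution on $[0,t_f]$ is free of slip.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dyn}. It uses an energy estimate of the kind familiar for strong constraining forces \cite{rubin}. The friction coefficients need not be small.

\section{Margins for the Wrench Cone}
\label{sec:margins}

Firmness is a nonlinear condition that depends on a law the designer rarely knows. We look for a smaller cone $\calC(S',\rho\mu K)$, with $S'\subset S$ and $0<\rho\le1$, whose wrenches are firm for a whole class of laws. This form is natural: any convex cone that accepts each single force with friction $\rho\mu K$ at each point of $S'$ contains $\calC(S',\rho\mu K)$.

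\begin{definition}[Margin]
A compact convex set $S'$ has margin $\eps\ge0$ in $S$ if $S'+\eps(S'-S')\subset S$.
\end{definition}

Put the origin at the centroid of $S$. If $S=-S$, then $S/(1+2\eps)$ has margin $\eps$. In general $S/(1+3\eps)$ has margin $\eps$, by the classical inclusion $-S\subset2S$.

Define three functions of $\kappa\in(0,1)$,
\[
\Gamma_1=\kappa(1-\sqrt\kappa),\qquad
\Gamma_2=\kappa(1-\kappa),\qquad
\Gamma_3=2(1-\kappa)(1-\sqrt{1-\kappa}),
\]
and set
\begin{equation}
\label{eq:eps}
\eps_i(\rho)=\sup_{0<\omega<1}\,(1-\omega)\Bigl(\frac{\rho\,\omega}{\Gamma_i(\kappa)}-1\Bigr),
\qquad \kappa=\tfrac12+\rho\bigl(\omega-\tfrac12\bigr).
\end{equation}
Thus $\eps\ge\eps_i(\rho)$ means that
\begin{equation}
\label{eq:cond}
\Gamma_i(\kappa)\,(\eps+1-\omega)\ \ge\ \rho\,\omega(1-\omega)\qquad\text{for all }0<\omega<1 .
\end{equation}

\begin{theorem}
\label{thm:margin}
Let $0<\rho\le1$ and let $S'$ have margin $\eps$ in $S$. In each of the following cases, every wrench of $\calC(S',\rho\mu K)$ whose ZMP is interior to $S$ is firm for the sole $S$ with friction $\mu K$.
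\begin{enumerate}[(a)]
\item The law is arbitrary, $S'$ is a translate of $\lambda S$ for some $\lambda>0$, and $\eps\ge2\rho$.
\item The law is log-concave and $\eps\ge\eps_1(\rho)$.
\item $S=[-X,X]\times[-Y,Y]$, $S'=S/(1+2\eps)$, $K$ is the square, the law is arbitrary, and $\eps\ge\eps_2(\rho)$.
\item $S$, $S'$ and $K$ are as in (c), the law is convex, and $\eps\ge\eps_3(\rho)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:margin}. Let us evaluate the two ends of each trade-off. For $\rho=1$, the expression under the supremum in \eqref{eq:eps} is, for $i=1,2,3$,
\[
\omega+\sqrt\omega,\qquad \omega,\qquad \tfrac12\bigl(1+\sqrt{1-\omega}\bigr)-(1-\omega).
\]
For $\eps=0$, condition \eqref{eq:cond} reads $\kappa-\Gamma_i(\kappa)\le(1-\rho)/2$. The left side increases with $\kappa$, so no geometric margin is needed exactly when $\rho\le\Gamma_i((1+\rho)/2)$. This gives the following values, where decimals are rounded.

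\begin{center}
\begin{tabular}{lccc}
\hline
Sole and law & $\eps_i(1)$ & $\eps_i(1/2)$ & largest $\rho$ for $\eps=0$\\
\hline
convex sole, log-concave law & $2$ & $0.476$ & $1/7.159$\\
rectangle, pyramid, any law & $1$ & $0.152$ & $\sqrt5-2$\\
rectangle, pyramid, convex law & $9/16$ & $0.080$ & $1/3.481$\\
\hline
\end{tabular}
\end{center}

The number $7.159\ldots$ is the real root of $x^3=7x^2+x+1$.

\begin{corollary}
\label{cor:rules}
Put the origin at the centroid of $S$. The following wrenches are firm when their ZMP is interior to $S$.
\begin{enumerate}[(i)]
\item For any law, those of $\calC(S/7,\mu K)$, and those of $\calC(S/5,\mu K)$ if $S=-S$.
\item For a log-concave law, those of $\calC(S,\mu K/7.16)$, and those of $\calC(S/2,\mu K/2)$ if $S=-S$.
\item For a rectangle with the pyramid and any law, those satisfying \eqref{eq:cpn} with $X,Y$ multiplied by $1/3$. For a convex law the factor $8/17$ is enough.
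\item For a rectangle with exact Coulomb friction and any law, those satisfying \eqref{eq:cpn} with $X$, $Y$ and $\mu$ all halved.
\end{enumerate}
\end{corollary}

\emph{Proof:} only the two halving rules need a computation. For (ii), take $\rho=\eps=1/2$ and $\kappa=s^2$, so that $\omega=2s^2-1/2$. Condition \eqref{eq:cond} for $i=1$ becomes $s^3(1-s^2)\le3/16$. The maximum of the left side is $\frac25(\frac35)^{3/2}<0.186<3/16$.

For (iv), the Coulomb cone contains the pyramid of coefficient $\mu/\sqrt2$. Apply (c) to this pyramid, with $\rho=1/\sqrt2$ and $\eps=1/2$. With $u=2\omega-1$, condition \eqref{eq:cond} becomes
\[
\rho\,\frac{1-u^2}{1-u^2/2}\le1-\frac u2 .
\]
The left side is at most $\rho(1-u^2/2)$. The quadratic $\rho u^2/2-u/2+1-\rho$ is positive, since its discriminant is $5/4-\sqrt2<0$. $\Box$

\medskip
By Theorem~\ref{thm:dyn}, a plan that obeys one of these rules is executed without slip by stiff regular soles, as soon as the true friction coefficient exceeds $\mu$. Rules (iii) and (iv) use the same number of linear inequalities as the CWC.

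The experiment of \cite{cpn} used half of the simulator's friction coefficient and a contact area scaled by $45\%$. These values were chosen to absorb tracking errors, in a different contact model. If the percentage is read as a ratio of lengths, they fall just inside rule (iv).

\section{Worst Cases}
\label{sec:worst}

The three curves \eqref{eq:eps} cannot be lowered at any point.

\begin{theorem}
\label{thm:sharp}
Let $0<\rho\le1$ and $\eps\ge0$, and let $K$ be the disc or the square. In each case below there are a sole $S$, a set $S'$ of margin $\eps$, and a wrench of $\calC(S',\rho\mu K)$ with interior ZMP that is not firm.
\begin{enumerate}[(i)]
\item If $\eps<\eps_1(\rho)$: with a rhombus $S$, a homothetic copy $S'$, and a power law.
\item If $\eps<\eps_2(\rho)$: with a narrow rectangle $S$, $S'=S/(1+2\eps)$, and a power law.
\item If $\eps<\eps_3(\rho)$: with a narrow rectangle $S$, $S'=S/(1+2\eps)$, and the linear law.
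\item If $\eps<\rho$: with a centrally symmetric hexagon $S$, $S'=S/(1+2\eps)$, and some law.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In each example, opposite sideways forces at two points of $S'$ twist a slender foot.

Cases (b), (c) and (d) of Theorem~\ref{thm:margin} are thus optimal for every $\rho$, as statements about the whole class of soles considered. In particular, so are the constants $7.159\ldots$, $1/3$ and $8/17$. Case (a) is optimal at $\rho=1$ by (i), and within a factor of two for every $\rho$ by (iv). Item (iv) also shows that (b) needs a hypothesis on the law: over all laws and shapes, no reduction of friction alone is sufficient. The copy $S'$ in (i) is off-center, so we do not claim that the factors $1/5$ and $1/7$ are optimal.

\section{Conclusion}
\label{sec:conclusion}

For flat convex soles with normal compliance, the CWC becomes a guarantee against slip once it is reduced by explicit margins. These margins do not depend on the robot or on the load, and they depend on the material only through qualitative properties of its pressure law. Existing controllers can adopt them by changing the parameters of their contact constraints.

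Some questions remain open. For arbitrary laws, homothetic $S'$ and $\rho<1$, we only know that the best margin lies between $\max(\rho,\eps_1(\rho))$ and $2\rho$. Theorem~\ref{thm:dyn}(ii) shows that a foot slips, but not how far. Shear compliance, nonlocal elasticity, uneven ground and landing impacts are outside the model.

{\small
\begin{thebibliography}{99}

\bibitem{cpn} S.~Caron, Q.-C. Pham, and Y.~Nakamura, ``Stability of surface contacts for humanoid robots: Closed-form formulae of the contact wrench cone for rectangular support areas,'' in \emph{IEEE ICRA}, 2015. arXiv:1501.04719.

\bibitem{rouxel} Q.~Rouxel, S.~Ivaldi, and J.-B. Mouret, ``Multi-contact whole-body force control for position-controlled robots,'' arXiv:2312.16465.

\bibitem{pang} J.-S. Pang and J.~Trinkle, ``Stability characterizations of rigid body contact problems with Coulomb friction,'' \emph{ZAMM}, vol.~80, 2000.

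\bibitem{hirukawa} H.~Hirukawa \emph{et al.}, ``A universal stability criterion of the foot contact of legged robots -- adios ZMP,'' in \emph{IEEE ICRA}, 2006.

\bibitem{li} S.~Li, H.~Chen, W.~Zhang, and P.~M. Wensing, ``A geometric sufficient condition for contact wrench feasibility,'' \emph{IEEE Robotics and Automation Letters}, 2022. doi:10.1109/LRA.2022.3217687.

\bibitem{goyal} S.~Goyal, A.~Ruina, and J.~Papadopoulos, ``Planar sliding with dry friction. Part 1: Limit surface and moment function,'' \emph{Wear}, vol.~143, 1991.

\bibitem{howe} R.~D. Howe and M.~R. Cutkosky, ``Practical force-motion models for sliding manipulation,'' \emph{International Journal of Robotics Research}, vol.~15, 1996.

\bibitem{bouchard} C.~Bouchard \emph{et al.}, ``6D frictional contact for rigid bodies,'' in \emph{Graphics Interface}, 2015.

\bibitem{elandt} R.~Elandt, E.~Drumwright, M.~Sherman, and A.~Ruina, ``A pressure field model for fast, robust approximation of net contact force and moment between nominally rigid objects,'' in \emph{IEEE/RSJ IROS}, 2019.

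\bibitem{peshkin} M.~A. Peshkin and A.~C. Sanderson, ``The motion of a pushed, sliding workpiece,'' \emph{IEEE Journal on Robotics and Automation}, vol.~4, 1988.

\bibitem{chernousko} F.~L. Chernous'ko, ``Equilibrium conditions for a solid on a rough plane,'' \emph{Mechanics of Solids}, no.~6, 1988.

\bibitem{song} P.~Song, P.~Kraus, V.~Kumar, and P.~Dupont, ``Analysis of rigid-body dynamic models for simulation of systems with frictional contacts,'' \emph{Journal of Applied Mechanics}, vol.~68, 2001.

\bibitem{haas} M.~Haas-Heger \emph{et al.}, ``Passive static equilibrium with frictional contacts and application to grasp stability analysis,'' in \emph{Robotics: Science and Systems}, 2018. arXiv:1806.01384.

\bibitem{oden} J.~T. Oden and J.~A.~C. Martins, ``Models and computational methods for dynamic friction phenomena,'' \emph{Computer Methods in Applied Mechanics and Engineering}, vol.~52, 1985.

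\bibitem{rubin} H.~Rubin and P.~Ungar, ``Motion under a strong constraining force,'' \emph{Communications on Pure and Applied Mathematics}, vol.~10, 1957.

\bibitem{km} G.~Koshevoy and K.~Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Annals of Statistics}, vol.~25, 1997.

\bibitem{mnry} M.~Meyer, F.~Nazarov, D.~Ryabogin, and V.~Yaskin, ``Generalized Gr\"unbaum inequality,'' arXiv:1706.02373.

\bibitem{kn} S.~Karlin and A.~Novikoff, ``Generalized convex inequalities,'' \emph{Pacific Journal of Mathematics}, vol.~13, 1963.

\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{thm:dyn}}
\label{app:dyn}

\subsection{The Motion Without Slip}

Write $U=\sum_jU_j$. By regularity, the inverse function theorem and uniqueness in Proposition~\ref{prop:pressure}, $\zeta^*$ has a Lipschitz derivative. Set $\eta\equiv0$ and keep only the $\xi$ and $r$ rows of \eqref{eq:motion}. Eliminating $\ddot r$ from the former gives
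\begin{equation}
\label{eq:stuck}
\Lambda(q)\ddot\xi=\tilde N(t,q,\dot q)-\nabla U(k\xi),\qquad
\ddot r=F(t,q,\dot q)-G(q)\ddot\xi .
\end{equation}
Here $\Lambda,\tilde N,F,G$ are smooth and independent of $k$, and $\Lambda$ is a positive definite Schur complement. Along the plan, $\tilde N=N^*=\nabla U(\zeta^*)$ and $F=\ddot r^*$. Introduce
\[
d=k\xi-\zeta^*,\quad e=\dot d/\sqrt k,\quad
y_1=\sqrt k\,(r-r^*),\quad y_2=\sqrt k\,(\dot r-\dot r^*+G\dot\xi).
\]
Let $R$ be the sum of their norms, and $\bar R=R+k^{-1/2}$. All estimates below are uniform in $t$ and in large $k$, as long as $R$ stays below a small fixed constant. In this region \eqref{eq:stuck} is a locally Lipschitz differential equation.

Since $\dot\xi=e/\sqrt k+\dot\zeta^*/k$, we have $|q-q^*|+|\dot q-\dot q^*|=O(\bar R/\sqrt k)$. It follows from \eqref{eq:stuck} that
\begin{gather*}
\dot y_1=y_2-\sqrt k\,G\dot\xi=O(\bar R),\qquad
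\dot y_2=\sqrt k\,(F-\ddot r^*+\dot G\dot\xi)=O(\bar R),\\
\Lambda\dot e=-\sqrt k\,D+O(\bar R),\qquad D:=\nabla U(\zeta^*+d)-\nabla U(\zeta^*).
\end{gather*}
The quantity $E=U(\zeta^*+d)-U(\zeta^*)-\nabla U(\zeta^*)\cdot d$ is comparable to $|d|^2$. Because the Hessian is Lipschitz,
\[
\dot E=\sqrt k\,D\cdot e+\bigl(D-\nabla^2U(\zeta^*)d\bigr)\cdot\dot\zeta^*
=\sqrt k\,D\cdot e+O(|d|^2).
\]
Let $V=\frac12e^\top\Lambda e+E+|y_1|^2+|y_2|^2$, which is comparable to $R^2$. The terms in $\sqrt k$ cancel in $\dot V$, so $\dot V\le C(V+1/k)$. Initially $d=y_1=y_2=0$ and $e=O(k^{-1/2})$. Gronwall's inequality gives $R=O(k^{-1/2})$.

For large $k$, the solution $q^0$ of \eqref{eq:stuck} therefore remains in the region considered and exists on $[0,t_f]$. It differs from $q^*$ by $O(1/k)$ in position and velocity, and by $O(k^{-1/2})$ in acceleration. The $\eta$ rows of \eqref{eq:motion} determine the tangential wrenches $T^0(t)$ that it requires. They are continuous and converge uniformly to $T^*(t)$. The pressures converge uniformly to the $p_{N_j^*(t)}$, so by \eqref{eq:H} the limit sets converge uniformly as well.

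\subsection{Sticking and Slipping}

A solution without slip must be $q^0$. It requires $T^0_j(t)\in\calL(p_j(t))$ for almost all $t$, and hence for all $t$ by continuity. If a planned wrench is not firm, this fails for large $k$. This proves (ii).

Under the hypothesis of (i) and for large $k$, each $T_j^0(t)$ is interior to its limit set, so $q^0$ is a solution. Fix such a $k$. Suppose that another solution $q$ agrees with $q^0$ on $[0,t_1]$, where $0\le t_1<t_f$. Eliminating $\ddot\xi$ and $\ddot r$ from \eqref{eq:motion} gives
\[
\Lambda_1(q)\ddot\eta=Q^\top\bigl(T-\tilde T(t,q,\dot q)\bigr),
\]
where $\Lambda_1$ is smooth and positive definite, and $\tilde T$ is continuous and equals $T^0$ along $q^0$. For $t$ slightly above $t_1$, a ball of fixed radius $\gamma>0$ around $\tilde T$ lies in the product of the limit sets. These sets are symmetric, so \eqref{eq:law} yields $(T-\tilde T)\cdot v\le-\gamma|v|$. Hence
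\[
\frac{\mathrm d}{\mathrm dt}\Bigl(\tfrac12\dot\eta^\top\Lambda_1\dot\eta\Bigr)\le-\gamma|v|+C|v|^2\le0
\]
near $t_1$. Since $\dot\eta(t_1)=0$, $\eta$ stays zero beyond $t_1$. There $q$ solves \eqref{eq:stuck} and equals $q^0$. The two solutions thus agree on all of $[0,t_f]$. $\Box$

\section{Proof of Theorem \ref{thm:margin}}
\label{app:margin}

\subsection{Reduction to Chords}

Divide the wrench and the law by $f^z$. Then $p=p_N=\varphi(\delta)$ is a probability density with barycenter $m$. We will prove that
\begin{equation}
\label{eq:dom}
\rho\sum_i\nu_i|g(z_i)|\le\int p\,|g|
\end{equation}
for affine functions $g$ and all convex combinations $m=\sum_i\nu_iz_i$ of points of $S'$.

This implies firmness. A symmetric polygon $K$ is a sum of segments, so $h_K(v(z))$ is a finite sum of functions $|g(z)|$ with $g$ affine. A general $K$ is a limit of such polygons. For a wrench made of point forces at the $z_i$, we obtain
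\[
T\cdot v\le\rho\mu\sum_i\nu_ih_K(v(z_i))\le H_p(v),
\]
and \eqref{eq:H} applies. When $K$ is the square, $h_K(v(z))=|v_1-v_3y|+|v_2+v_3x|$, so only functions $g$ of a single coordinate are needed.

Replace the points where $g<0$ by their barycenter, and do the same for the other points. The left side of \eqref{eq:dom} does not change. If a single point remains, \eqref{eq:dom} follows from $|g(m)|\le\int p|g|$. We may therefore assume that the combination is
\[
m=\omega a+(1-\omega)b,\qquad a\neq b\in S',\qquad 0<\omega<1 .
\]
We call a measurable function $0\le\pi\le p$ a \emph{portion} of mass $\kappa$ and lever $\ell$ if
\[
\int\pi=\kappa,\qquad\int(z-m)\,\pi=-\ell\,(b-a).
\]
The barycenters of the functions $0\le\pi\le p$ of a given mass form the zonoid regions of \cite{km}.

\begin{proposition}
\label{prop:portion}
Let $p$ be a compactly supported probability density on the line or the plane, with barycenter $m=\omega a+(1-\omega)b$. If $p$ has a portion of mass $\kappa=\frac12+\rho(\omega-\frac12)$ and lever $\ell\ge\rho\omega(1-\omega)$, then \eqref{eq:dom} holds for this combination and every affine $g$.
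\end{proposition}

\emph{Proof:} if $g(a)$ and $g(b)$ have the same sign, the left side is $\rho|g(m)|$ and we are done. Otherwise, changing the sign of $g$ if necessary, $g(a)\le0\le g(b)$. With $\Delta=g(b)-g(a)$,
\begin{align}
\int(p-2\pi)\,g&=(1-2\kappa)\,g(m)+2\ell\Delta,\label{eq:id1}\\
\rho\bigl[(1-\omega)g(b)-\omega g(a)\bigr]&=(1-2\kappa)\,g(m)+2\rho\omega(1-\omega)\Delta .\label{eq:id2}
\end{align}
The claim follows from $\Delta\ge0$ and $|p-2\pi|\le p$. $\Box$

\medskip
In cases (a) and (b) we name the two points so that $\delta(a)\ge\delta(b)$.

\subsection{Arbitrary Laws: Case (a)}

Let $u=b-a$ and $d(z)=\max\{r\ge0: z-ru\in S\}$. The function $d$ is concave and nonnegative on $S$. On each chord of $S$ parallel to $u$, the pressure is a nonincreasing function $P$ of the parameter $r=d(z)\ge0$, which we extend by zero beyond the chord. Define $\pi=P(r/\kappa)$ on this chord. Then $0\le\pi\le p$. The mass of the chord is multiplied by $\kappa$ and its first moment in $r$ by $\kappa^2$. So $\pi$ is a portion of mass $\kappa$ and lever $\kappa(1-\kappa)\int p\,d$. Since $\kappa$ lies between $1/2$ and $\omega$, we have $\kappa(1-\kappa)\ge\omega(1-\omega)$. It remains to prove that
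\begin{equation}
\label{eq:dbar}
\int p\,d\ \ge\ \eps/2 .
\end{equation}

Let $j$ be an affine function that maps $S$ onto $[0,1]$ and such that $p$ is a nonincreasing function of $j$. If $p$ is constant, any such map onto $[0,1]$ will do. Decomposing $p$ into level sets writes it as a mixture of the uniform densities on the caps $S_h=\{z\in S:j(z)\le h\}$, $0<h\le1$.

The mean of a nonnegative concave function over a planar convex body is at least a third of its maximum, by comparison with a cone. Applied to $h-j$, this shows that the mean of $j$ over $S_h$ is at most $2h/3$. Next, $S_h$ contains the image of $S$ under the homothety of ratio $h$ centered at a point where $j=0$. Since $S'$ contains $[a,b]$, this image contains a translate of the segment $[0,hu/\lambda]$. So $d$ reaches $h/\lambda$ on $S_h$, and its mean there is at least $h/(3\lambda)$.

On every cap, the mean of $d$ is thus at least the mean of $j/(2\lambda)$. Averaging over the caps gives $\int p\,d\ge j(m)/(2\lambda)$. Finally, the range of $j$ on $S'$ has length $\lambda$, and $m+\eps(S'-S')\subset S$. Hence $j(m)\ge\eps\lambda$, which proves \eqref{eq:dbar}. $\Box$

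\subsection{Log-Concave Laws: Case (b)}

The point $o=a-\eps(b-a)$ lies in $S$. It satisfies $\delta(o)\ge\delta(m)$ and $m-o=(\eps+1-\omega)(b-a)$. With $s=\sqrt\kappa$, the next proposition gives a portion of mass $\kappa$ and lever $\Gamma_1(\kappa)(\eps+1-\omega)$. Case (b) then follows from \eqref{eq:cond} and Proposition~\ref{prop:portion}.

\begin{proposition}
\label{prop:wedge}
Let $p=\varphi(\delta)$ be a probability density on $S$ with barycenter $m$, where $\varphi$ is a log-concave law and $\delta$ is affine. Let $o\in S$ satisfy $\delta(o)\ge\delta(m)$. For each $s\in(0,1)$ there is a function $0\le\pi\le p$ with
\[
\int\pi=s^2,\qquad\int(z-o)\,\pi=s^3(m-o).
\]
\end{proposition}

As in inequalities of Gr\"unbaum type for convex bodies (see \cite{mnry}), the extremal case is a cone: here, a uniform triangle with apex $o$. In general the pressure increases along some rays from $o$. We show that the loss on these rays is compensated on the others.

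\medskip
\emph{Proof:} the set $\{\varphi>0\}$ is an open interval, unbounded above. It contains the average $\delta(m)$, and hence $\delta(o)$. Let $c\ge0$ be a supergradient of $\log\varphi$ at $\delta(o)$.

Fix a unit vector $e$, and let $\theta=c\,\nabla\delta\cdot e$ and $P(r)=p(o+re)$. Let $R$ be the length of the interval of $r\ge0$ on which $o+re\in S$ and $P>0$. Directions with $R=0$ are ignored. On $[0,R)$ the function $P$ is locally Lipschitz. Log-concavity and monotonicity of $\varphi$ give, almost everywhere,
\[
P'\le\theta P,\qquad\theta P'\ge0 .
\]
For $0<x<R$, put $A(x)=\int_0^xrP\,\mathrm dr$ and $B(x)=\int_0^xr^2P\,\mathrm dr$. Two integrations by parts yield
\begin{align*}
8xA-12B+\theta xB&=-4\int_0^xr^2(x-r)P'\,\mathrm dr+\theta xB\\
&\ge\theta\int_0^x(4r^3-3xr^2)P\,\mathrm dr
=\theta\int_0^xr^3(x-r)P'\,\mathrm dr\ \ge\ 0 .
\end{align*}
Since $B'=xA'$, it follows that
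\[
\Bigl(AB^{-2/3}-\frac\theta4B^{1/3}\Bigr)'=\frac{B'}{12\,x\,B^{5/3}}\,(12B-8xA-\theta xB)\le0 .
\]
Define $x_e$ by $B(x_e)=s^3B(R)$. Comparing the values of this nonincreasing function at $x_e$ and at $R$ gives
\begin{equation}
\label{eq:ray}
A(x_e)\ \ge\ s^2A(R)-\tfrac14s^2(1-s)\,\theta\,B(R).
\end{equation}

Let $\pi_0$ be the restriction of $p$ to the points $o+re$ with $r\le x_e$. In polar coordinates, $\int A(R)\,\mathrm de=1$ and $\int B(R)\,e\,\mathrm de=m-o$. Hence $\int(z-o)\pi_0=s^3(m-o)$. Integrating \eqref{eq:ray} over the directions, we get
\[
\int\pi_0\ \ge\ s^2-\tfrac14s^2(1-s)\,c\,\bigl(\delta(m)-\delta(o)\bigr)\ \ge\ s^2 .
\]
The function $s^3p$ has the same first moment about $o$, and its mass is $s^3<s^2$. A suitable convex combination of $\pi_0$ and $s^3p$ is the required $\pi$. $\Box$

\subsection{Rectangles: Cases (c) and (d)}

We need \eqref{eq:dom} only for the marginal $P$ of $p$ in one coordinate $x$. Rescale $x$ so that $S$ projects onto $I=[0,1+2\eps]$ and $S'$ onto $[\eps,1+\eps]$. Since $|g|$ is convex, the worst combination is that of the two ends $a=\eps$ and $b=1+\eps$. The mean of $P$ is then $m=\eps+1-\omega$.

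\emph{Case (c).} The marginal is monotone, and after a reflection it is nonincreasing. Extend it by zero. Then $P(x/\kappa)$ is a portion of mass $\kappa$ and lever $\Gamma_2(\kappa)m$. We conclude by \eqref{eq:cond} and Proposition~\ref{prop:portion}.

\emph{Case (d).} The inequality $\Gamma_2(\kappa)\ge\omega(1-\omega)$ gives $\eps_2(\rho)\le1$. By (c), we may therefore assume $\eps<1$. We use the classical crossing criterion \cite{kn}:
\begin{quote}
($*$) If two compactly supported probability densities $P$ and $\tilde P$ have the same mean, and $\{P<\tilde P\}$ is an interval, then $\int P\psi\ge\int\tilde P\psi$ for every convex function $\psi$.
\end{quote}
To see this, subtract from $\psi$ the affine function that agrees with it at the ends of the interval. The product of the result with $P-\tilde P$ is nonnegative.

For $m$ interior to $I$, let $\tilde P_m$ be the density on $I$ of the form $(c_0+c_1x)_+$ with mean $m$. Since the law is convex, so is the marginal $P$. Hence $\{P<\tilde P_m\}=\{x\in I:P(x)<c_0+c_1x\}$ is an interval. By ($*$), it is enough to prove \eqref{eq:dom} for $\tilde P_m$.

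If $m\le|I|/3$, then $\tilde P_m$ is proportional to $(3m-x)_+$. Let $s=\sqrt{1-\kappa}$. The part of $\tilde P_m$ beyond $3m(1-s)$ has mass $s^2$ and mean $m+2m(1-s)$. The remaining part is thus a portion of mass $\kappa$ and lever $2s^2(1-s)m=\Gamma_3(\kappa)m$, and we conclude as before. The case $m\ge2|I|/3$ follows by reflection.

The two values $|I|/3$ and $2|I|/3$ lie in $(a,b)$ because $\eps<1$. Between them, $\tilde P_m$ is affine on $I$, and both $\tilde P_m$ and $\omega$ depend affinely on $m$. So \eqref{eq:dom} follows by interpolation. $\Box$

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

For the disc and for the square, $(0,\pm1)\in K$ and $h_K(u)\le|u_1|+|u_2|$. Let $v$ be the unit rotation about a point $(c,0)$, so that $v(z)=(-y,x-c)$. If $|y|\le w$ on $S$ and $f^z=1$, then
\begin{equation}
\label{eq:thin}
H_p(v)\le\mu\int p\,|x-c|+\mu w .
\end{equation}

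\emph{Items (i)--(iii).} Since $\eps<\eps_i(\rho)$, some $\omega$ violates \eqref{eq:cond}. Let $a=\eps$, $b=1+\eps$ and $m=\eps+1-\omega$. Apply the force $\omega\,(0,-\rho\mu,1)$ at $(a,0)$ and the force $(1-\omega)(0,\rho\mu,1)$ at $(b,0)$. The resulting wrench has its ZMP at $(m,0)$.

Consider three probability densities with mean $m$:
\[
P_1\propto x\ \text{ on }[0,3m/2],\qquad P_2\propto1\ \text{ on }[0,2m],\qquad P_3\propto3m-x\ \text{ on }[0,3m].
\]
Let $c$ be the $\kappa$-quantile of $P_i$, and $g=x-c$. The part of $P_i$ to the left of $c$ is a portion of lever $\Gamma_i(\kappa)m$. Indeed, its mean is $\sqrt\kappa\,m$ for $i=1$ and $\kappa m$ for $i=2$, and the case $i=3$ was computed above. By \eqref{eq:id1} and \eqref{eq:id2},
\[
\frac{T\cdot v}{\mu}-\int P_i\,|x-c|=2\bigl[\rho\omega(1-\omega)-\Gamma_i(\kappa)m\bigr]>0 .
\]
By \eqref{eq:H} and \eqref{eq:thin}, it remains to find soles of arbitrarily small half-width $w$ for which $\int p_N|x-c|$ exceeds $\int P_i|x-c|$ by as little as we wish. In each case below the marginal does not depend on $w$, and Proposition~\ref{prop:pressure} identifies the given pressure with $p_N$.

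For (i), let $L=3(1+\eps)$, and let $S$ be the rhombus with vertices $(0,0)$, $(2L,0)$ and $(L,\pm w)$. Let $S'$ be the homothetic rhombus with diagonal $[a,b]$. Then $S'+\eps(S'-S')$ is the homothetic rhombus with diagonal $[0,1+2\eps]$, which lies in $S$. For the law $\delta_+^\alpha$ with $\alpha\le1$, the pressure is proportional to $(x_0-x)_+^\alpha$, where $x_0=(3+\alpha)m/2<L$. Its marginal is proportional to $x(x_0-x)_+^\alpha$ and tends to $P_1$ as $\alpha\to0$.

For (ii), let $S=I\times[-w,w]$, and let $S'$ be the concentric copy of ratio $1/(1+2\eps)$. We may take $\omega>1/2$. Indeed, a violation at $\omega<1/2$ gives one at $1-\omega$, and violations form an open set. Then $2m<|I|$. For small $\alpha$, the pressure is proportional to $((2+\alpha)m-x)_+^\alpha$, and its marginal tends to $P_2$.

For (iii), take the same rectangles and the linear law. The marginal is $\tilde P_m$. Since $P_3$, extended by zero, is convex on $I$, the set $\{P_3<\tilde P_m\}$ is an interval. By ($*$), $\int\tilde P_m|x-c|\le\int P_3|x-c|$.

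\medskip
\emph{Item (iv).} Let $\lambda=1/(1+2\eps)$ and let $\gamma>0$ be small. Let $S$ be the hexagon with vertices $(\pm1,\pm(1-\gamma)w)$ and $(0,\pm w)$, and $S'=\lambda S$. Consider the measure that puts mass $\beta=(1-2\gamma)\lambda$ at $(0,w)$ and spreads the remaining mass $1-\beta$ uniformly over $S$. Its mean of $|x|$ is at most $(1-\beta)/2$.

This measure is a weak limit of densities $p$ that are positive, continuous and strictly increasing functions of $y$. Each of them is $\varphi(y)$ for some law $\varphi$. Close to the limit, the barycenter of $p$ is $(0,y_0)$ with $0<y_0<(1-\gamma)\lambda w$, so the points $(\pm\lambda,y_0)$ belong to $S'$. Apply the forces $\frac12(0,\pm\rho\mu,1)$ at these points. Then $p_N=p$, and for $c=0$ we have $T\cdot v=\mu\rho\lambda$.

Take $\gamma$ and $w$ small and $p$ close to the limit. By \eqref{eq:thin}, $H_p(v)$ then exceeds $\mu(1-\lambda)/2=\mu\eps\lambda$ by as little as we wish. Since $\eps<\rho$, the wrench is not firm. $\Box$

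\end{document}
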